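\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Superharmonic Convergence Rates in\\ Multi-parameter Tikhonov Regularisation}
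\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  If the terms in multi-parameter Tikhonov regularisation contradict each other,
  then the solution it selects depends on the ratios of the parameters.
  We determine how the convergence rate can depend on these ratios
  for linear equations and quadratic regularisation terms.
  Outside a pluripolar set, the order of convergence is the restriction of a
  plurisuperharmonic function on an explicit complex domain.
  Conversely, every such function up to the saturation order occurs,
  for every ill-posed operator with infinite dimensional kernel.
  For two parameters we also characterise the behaviour on the exceptional set.
  As a consequence, a H\"older rate for a set of ratios of positive measure
  implies a H\"older rate for all ratios, with a sharp bound for the loss in the exponent.
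\end{abstract}

\section{Introduction}

Let $F\colon X\to Y$ be a bounded linear operator between Hilbert spaces.
Multi-parameter Tikhonov regularisation approximates a solution of
$Fx=y$ from noisy data $y^\delta$ by the minimiser of
\begin{equation}\label{eq:T}
  \mathcal{T}(x;\alpha,y^\delta) := \norm{Fx-y^\delta}^2+\sum_{k=1}^n\alpha_k\cR_k(x)\;.
\end{equation}
Grasmair~\cite{Gra11} has analysed this method, in the much more general setting of
topological spaces, as a means of combining pieces of a--priori information that may
contradict each other. His convergence theorem describes how the contradiction
is resolved. If the parameters tend to zero slowly enough and
$\alpha/\sum_k\alpha_k$ tends to a vector $\bar\alpha$ with positive entries,
then the regularised solutions approach a solution $x^\dagger(\bar\alpha)$
minimising $\sum_k\bar\alpha_k\cR_k$.
Thus the method produces a whole family of solutions, one for each direction
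in the parameter space, and each of them is approximated at its own speed.

In this paper we ask how these speeds are related.
Suppose that a convergence rate is known for some ratios of the parameters.
Does this say anything about other ratios, where the method converges
to a different solution? More precisely, which functions of the direction
can occur as the order of convergence?

The known estimates do not address this question.
The rates in~\cite[Section~4]{Gra11} require a variational inequality for each
$\cR_k$ at one and the same solution, and those of Ito, Jin, and
Takeuchi~\cite[Theorems~3.4 and~3.5]{ItoJinTak11} require source conditions for
all the terms at one and the same solution. Either assumption implies that this solution
minimises every $\cR_k$ on the solution set, so that there is no contradiction
to be resolved. Other results concern a fixed asymptotic ratio~\cite{JinLorSch09}
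or the choice of the parameters~\cite{LuPer11}.
For a single quadratic term, converse theorems express the rate
through the smoothness of the solution~\cite{Neu97,HohWei17}.
They can be applied to each direction separately, but they do not compare
different directions, and we are not aware of any work that does.

We will show that the answer is given by potential theory.
Write the rate in the usual form $\delta^{\nu/(\nu+1)}$ with $0\le\nu\le2$,
and consider first two quadratic terms, so that $\nu$ is a function of $s=\alpha_1/\alpha_2$.
Then $\nu$ dominates a non-negative superharmonic function on the slit plane
$\C\setminus(-\infty,0]$ and coincides with it for all $s>0$ outside a set of capacity zero.
Moreover, the sets $\{\nu>c\}$ are of type $F_\sigma$.
Our main result states that there are no other restrictions:
every function with these properties is the order of convergence for suitable
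regularisation terms. Here $F$ can be any prescribed operator with
non-closed range and infinite dimensional kernel.
For more than two terms we obtain the corresponding characterisation,
up to pluripolar sets, in terms of plurisuperharmonic functions.

It follows that rates can be transferred between directions.
If H\"older rates hold for a set of directions of positive measure, then
\[
\nu(\alpha)\ge c\,\Bigl(\frac{\min_k\alpha_k}{\max_k\alpha_k}\Bigr)^{1/2}
\]
for some $c>0$ and every $\alpha$. An elementary example with an anisotropic Dirichlet
energy shows that the exponent $1/2$ is optimal.
The qualitative statement remains true for real analytic regularisation terms,
but it fails for terms of class $C^\infty$.

Several of our tools come from other fields. Continuing a quadratic variational problem
to complex weights is a classical device in the theory of
composites~\cite{Ber78,GolPap83}, and the domain we use is that of
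Bessmertny\u{\i}'s functions~\cite{Kal04}. The alternative between all directions
and a set of capacity zero has a model in Lelong's theorem on formal power
series~\cite{Lel51}. The approximation of plurisubharmonic functions by
logarithms of holomorphic ones goes back to Bremermann~\cite{Bre56};
we use $L^2$ estimates for it, in the manner of Demailly~\cite{Dem92}.

\section{Preliminaries}

Throughout, $X$ and $Y$ are separable real Hilbert spaces, $y\in\ran F$, and $n\ge2$.
We denote by $N$ the kernel of $F$ and by $\Pi$ the orthogonal projection onto $N$.
Moreover $\abs{F}:=(F^*F)^{1/2}$, and $P(\sigma)$ is the spectral projection
of $\abs{F}$ for the interval $[0,\sigma]$.

\begin{assumption}\label{ass:basic}
  The functionals $\cR_k\colon X\to\R_{\ge0}$ are convex and twice continuously
  differentiable, and there exist $0<c\le C$ such that
  $cI\le\sum_k\nabla^2\cR_k(x)\le CI$ for every $x\in X$.
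\end{assumption}

This assumption is in force in the whole paper.
We call the terms \emph{quadratic}, if $\cR_k(x)=\norm{L_kx-z_k}^2$
with bounded linear operators $L_k$ mapping into Hilbert spaces.
Coercive terms defined by closed unbounded operators are included: one takes for
$X$ their joint domain with the graph norm. Note also that the squared distance in $X$
is equivalent to the sum of the Bregman distances of the terms $\cR_k$.

For $\alpha\in\R^n_{>0}$ let $x(\alpha,y^\delta)$ be the unique minimiser of~\eqref{eq:T},
and let $x^\dagger(\alpha)$ be the unique minimiser of $\sum_k\alpha_k\cR_k$ subject to $Fx=y$.
The optimality condition for the latter reads
\[
\xi(\alpha):=\frac12\sum_k\alpha_k\nabla\cR_k\bigl(x^\dagger(\alpha)\bigr)\in N^\perp\;.
\]

\begin{definition}\label{de:order}
  The \emph{order of convergence} $\nu(\alpha)$ in the direction $\alpha\in\R^n_{>0}$
  is the supremum of all $\theta\in[0,2]$ for which
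  \begin{equation}\label{eq:rate}
    \sup_{\norm{y^\delta-y}\le\delta}\ \inf_{t>0}\ \norm{x(t\alpha,y^\delta)-x^\dagger(\alpha)}
    =O\bigl(\delta^{\theta/(\theta+1)}\bigr)\qquad\text{as }\delta\to0\;.
  \end{equation}
\end{definition}

Thus $\nu(\alpha)=0$ means that no choice of $t$ yields a H\"older rate,
and $\nu(\alpha)=2$ corresponds to the saturation rate $\delta^{2/3}$ (see~\cite{EngHanNeu96}).
The order does not change, if $\alpha$ is multiplied by a positive number
or the norm on $X$ is replaced by an equivalent one.
For the single term $\norm{x}^2$, the next lemma is contained in Neubauer's
converse results~\cite{Neu97}.

\begin{lemma}\label{le:source}
  For every $\alpha\in\R^n_{>0}$ we have
  \[
  \begin{aligned}
    \nu(\alpha)&=\sup\bigl\{\theta\in[0,2]:\xi(\alpha)\in\ran\abs{F}^\theta\bigr\}\\
    &=\min\Bigl\{2,\ \liminf_{m\to\infty}\Bigl(-\frac1m\log\norm{P(\e^{-m})\xi(\alpha)}\Bigr)\Bigr\}\;.
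  \end{aligned}
  \]
  For $0<\theta<\nu(\alpha)$, the rate~\eqref{eq:rate} is attained with $t=\delta^{2/(\theta+1)}$.
\end{lemma}

\begin{proof}
  Write $\xi=\xi(\alpha)$, $\eta=y^\delta-y$, and $u=x(t\alpha,y^\delta)-x^\dagger(\alpha)$.
  The optimality condition for~\eqref{eq:T} is $(F^*F+tB)u=F^*\eta-t\xi$, where $B$ is the
  mean of $\frac12\sum_k\alpha_k\nabla^2\cR_k$ over the segment from $x^\dagger(\alpha)$
  to $x(t\alpha,y^\delta)$. Define
  \[
  u_0:=(F^*F+t)^{-1}F^*\eta-t(F^*F+t)^{-1}\xi\;.
  \]
  Then
  \[
  u=u_0+t(F^*F+tB)^{-1}(I-B)u_0\,,\qquad u_0=u+t(F^*F+t)^{-1}(B-I)u\;.
  \]
  Because $B$ is bounded above and below by positive constants depending only on $\alpha$,
  the norms of $u$ and $u_0$ are comparable, uniformly in $t$ and $\eta$.

  If $\xi=\abs{F}^\theta\zeta$ with $0\le\theta\le2$, then
  $\norm{u_0}\le\delta/(2\sqrt t)+t^{\theta/2}\norm{\zeta}$,
  and the choice $t=\delta^{2/(\theta+1)}$ gives~\eqref{eq:rate}.

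  Next assume that~\eqref{eq:rate} holds for some $\theta>0$.
  Let $\sigma>0$ be a small point of the spectrum of $\abs{F}$, let $Q\neq0$ be the spectral
  projection for $[\sigma/2,2\sigma]$, and choose a unit vector $e\in\ran Q$ with
  $Q\xi=\norm{Q\xi}e$. The noise $\eta:=-\delta Fe/(2\sigma)$ has norm at most $\delta$,
  and with this noise the two summands $(F^*F+t)^{-1}F^*\eta$ and $-t(F^*F+t)^{-1}\xi$
  of $u_0$ have a non-negative inner product. Therefore
  \[
  \norm{u_0}\ge\max\Bigl\{\frac{\delta}{2\sigma}\,\frac{\sigma^2}{\sigma^2+4t}\,,\
  \frac{t}{\sigma^2+t}\norm{P(\sigma)\xi}\Bigr\}\qquad\text{for every }t>0\;.
  \]
  Take $\delta=M\sigma^{\theta+1}$. By~\eqref{eq:rate}, there exists $t$ with
  $\norm{u_0}\le CM^{\theta/(\theta+1)}\sigma^\theta$.
  If $t\le\sigma^2$, then the first entry of the maximum is at least $M\sigma^\theta/10$,
  which is impossible for a sufficiently large fixed $M$. Hence $t>\sigma^2$, and thus
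  \begin{equation}\label{eq:tail}
    \norm{P(\sigma)\xi}=O(\sigma^\theta)\;.
  \end{equation}
  This estimate extends to all small $\sigma$, as $P$ is constant on the gaps of the spectrum
  and $P(0)\xi=0$.

  Finally, if~\eqref{eq:tail} holds along $\sigma=\e^{-m}$, then summation over the spectral
  intervals $(\e^{-m-1},\e^{-m}]$ shows that $\xi\in\ran\abs{F}^{\theta'}$ for $0\le\theta'<\theta$.
  Together, these three implications prove the assertion.
\end{proof}

\begin{remark}
  The a--priori choice in Lemma~\ref{le:source} gives the same rate if $F$ is replaced
  in~\eqref{eq:T} by an operator $G$ with $\norm{G-F}\le\delta$. Indeed, the comparison of $u$ and $u_0$
  holds with $G$ in place of $F$ and $\eta=y^\delta-Gx^\dagger(\alpha)$, and the identity
  $F^*F-G^*G=G^*(F-G)+(F-G)^*F$ implies that
  $\norm{t(G^*G+t)^{-1}-t(F^*F+t)^{-1}}\le\delta/\sqrt t$.
\end{remark}

In Definition~\ref{de:order} the parameter vector is confined to a ray.
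We now show that nothing is lost by this restriction, if the terms contradict each other.
The vectors $\Pi\nabla\cR_k(x^\dagger(\alpha))$ always satisfy one linear relation,
namely $\Pi\xi(\alpha)=0$, and we ask that they satisfy no other. For $n=2$ this only
means that $x^\dagger(\alpha)$ does not minimise both terms on the solution set.

\begin{proposition}\label{pr:ray}
  Let $\alpha\in\R^n_{>0}$ with $\sum_k\alpha_k=1$, and assume that the vectors $\Pi\nabla\cR_k(x^\dagger(\alpha))$
  span a space of dimension $n-1$. Then there exists $C>0$ such that
  \[
  \norm{x(t\alpha,y^\delta)-x^\dagger(\alpha)}\le C\norm{x(t\beta,y^\delta)-x^\dagger(\alpha)}
  \]
  for all $y^\delta\in Y$, $t>0$, and $\beta\in\R^n_{>0}$ with $\sum_k\beta_k=1$.
\end{proposition}

\begin{proof}
  Let $x':=x(t\beta,y^\delta)$ and $\varepsilon:=\norm{x'-x^\dagger(\alpha)}$.
  We have $\sum_k\beta_k\Pi\nabla\cR_k(x')=0$, and the gradients are Lipschitz continuous. Hence
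  \[
  \Bigl\lVert\sum_k(\beta_k-\alpha_k)\Pi\nabla\cR_k\bigl(x^\dagger(\alpha)\bigr)\Bigr\rVert\le C\varepsilon\;.
  \]
  By assumption, the sum is an injective linear function of $\beta-\alpha$ on the space of vectors
  whose entries add up to zero. Thus $\abs{\beta-\alpha}\le\min\{2,C\varepsilon\}$.
  The functional $\mathcal{T}(\cdot;t\alpha,y^\delta)$ is strongly convex with a modulus proportional
  to $t$, and its gradient at $x'$ equals $t\sum_k(\alpha_k-\beta_k)\nabla\cR_k(x')$. Consequently
  $\norm{x(t\alpha,y^\delta)-x'}\le C\abs{\beta-\alpha}(1+\varepsilon)\le C'\varepsilon$.
\end{proof}

From now on we describe directions by logarithmic coordinates. Let $d:=n-1$.
For $w\in\C^d$ we set $w_n:=0$ and $\alpha(w):=(\e^{w_1},\dots,\e^{w_n})$,
and for $w\in\R^d$ we abbreviate $\nu(w):=\nu(\alpha(w))$ and $\xi(w):=\xi(\alpha(w))$.
The relevant complex domain is the convex tube
\[
\Omega:=\bigl\{w\in\C^d:\abs{\im w_j-\im w_k}<\pi\text{ for all }1\le j,k\le n\bigr\}\;.
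\]
For $n=2$ it is a strip, which $s=\e^w=\alpha_1/\alpha_2$ maps conformally onto
$\C\setminus(-\infty,0]$.

A function $v$ is \emph{plurisuperharmonic}, if $-v$ is plurisubharmonic; in particular, it is
lower semi-continuous. A set is \emph{pluripolar}, if it is locally contained in the set where
a plurisubharmonic function $u\not\equiv-\infty$ equals $-\infty$. Pluripolar subsets of $\R^d$
have $d$-dimensional Lebesgue measure zero. For $d=1$ these notions reduce to superharmonic
functions and polar sets. Polar sets have Hausdorff dimension zero, but may be uncountable.
We refer to~\cite{Kli91,Ran95} for the background.

\section{Characterisation of the Rates}

\subsection{Necessary Conditions}

\begin{theorem}\label{th:nec}
  Assume that the terms $\cR_k$ are quadratic. Then the order of convergence
  $\nu\colon\R^d\to[0,2]$ has the following properties:
  \begin{itemize}
  \item[\textup{(A)}] There exists a plurisuperharmonic function $v\colon\Omega\to[0,2]$ such that
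    $\nu\ge v$ on $\R^d$ and the set $\{w\in\R^d:\nu(w)>v(w)\}$ is pluripolar.
  \item[\textup{(B)}] For every $c\in\R$, the set $\{\nu>c\}$ is a countable union of closed sets.
  \end{itemize}
  If the terms $\cR_k$ are merely real analytic, then the same holds with $\Omega$
  replaced by some connected open neighbourhood of $\R^d$ in $\C^d$.
\end{theorem}

\begin{proof}
  We first extend $\xi$ to a holomorphic function with values in the complexification of $X$.
  In the quadratic case let $B(\alpha):=\sum_k\alpha_kL_k^*L_k$ and $b(\alpha):=\sum_k\alpha_kL_k^*z_k$,
  and fix $x_0$ with $Fx_0=y$. Then $\xi(\alpha)=B(\alpha)x^\dagger(\alpha)-b(\alpha)$ and
  \begin{equation}\label{eq:schur}
    x^\dagger(\alpha)=x_0-\bigl(\Pi B(\alpha)|_N\bigr)^{-1}\Pi\bigl(B(\alpha)x_0-b(\alpha)\bigr)\;.
  \end{equation}
  If $w\in\Omega$, then the numbers $\im w_k$ lie in an interval of length less than $\pi$.
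  Thus there exists $\vartheta\in\R$ with $\re(\e^{-i\vartheta}\alpha_k(w))>0$ for all $k$.
  By Assumption~\ref{ass:basic}, the real part of $\e^{-i\vartheta}B(\alpha(w))$ is then bounded below by
  a positive constant. Hence the inverse in~\eqref{eq:schur} exists and is holomorphic
  on $\Omega$, and so is $\xi$.

  In the real analytic case we apply the analytic implicit function theorem to the equation
  $\sum_k\alpha_k(w)\Pi\nabla\cR_k(x_0+p)=0$ for $p\in N$; its derivative with respect to $p$ is
  invertible by Assumption~\ref{ass:basic}. Thus $\xi$ is real analytic on $\R^d$
  and extends holomorphically to a connected neighbourhood.

  In both cases the functions
  \[
  u_m(w):=\max\Bigl\{-2,\ \frac1m\log\norm{P(\e^{-m})\xi(w)}\Bigr\}
  \]
  are plurisubharmonic and bounded above by $\frac1m\log^+\norm{\xi(w)}$.
  Therefore $u:=\limsup_mu_m$ takes values in $[-2,0]$, and Lemma~\ref{le:source} states
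  that $u=-\nu$ on $\R^d$. For the upper limit $u$ of a locally uniformly bounded sequence of
  plurisubharmonic functions, the upper semi-continuous regularisation $u^*$ is plurisubharmonic
  and $\{u<u^*\}$ is pluripolar (Bedford and Taylor~\cite{BedTay82}, see also~\cite[Section~4.7]{Kli91};
  for $d=1$ this is the theorem of Brelot and Cartan). Thus (A) holds with $v:=-u^*$.

  For $c\ge2$ the set in (B) is empty. For $c<2$ it is the union, over all rational
  $\theta>c$ and all $C\in\N$, of the closed sets of those $w\in\R^d$ that satisfy
  $\norm{P(\e^{-m})\xi(w)}\le C\e^{-\theta m}$ for every $m\in\N$.
\end{proof}

\begin{remark}\label{re:finite}
  Consider two quadratic terms and assume that $q:=\dim N$ is finite.
  By~\eqref{eq:schur}, the product of $\xi(s,1)$ with a positive determinant is a
  polynomial in $s$ of degree at most $q+1$. If it lies in the linear space $\ran\abs{F}^\theta$ for $q+2$
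  values of $s$, then it does so for all of them. Hence $\nu$ is constant apart from at most $q+1$ ratios.
\end{remark}

\subsection{Sufficient Conditions}

We now turn to the converse of Theorem~\ref{th:nec}. If the range of $F$ is closed, then $\nu\equiv2$.
In view of this and of Remark~\ref{re:finite}, the following assumption is natural.

\begin{assumption}\label{ass:F}
  The range of $F$ is not closed, $\dim N=\infty$, and $y\neq0$.
\end{assumption}

Given $F$ and $y$, we call a function on $\R^d$ \emph{realisable}, if it is the order of convergence
for some terms $\cR_k(x)=\norm{L_kx}^2$, $1\le k\le n$, satisfying Assumption~\ref{ass:basic}.

The construction has two parts. First we show that the spectral coefficients of $\xi(w)$ can be
essentially arbitrary bounded holomorphic functions. Then we approximate plurisuperharmonic
functions by logarithms of such functions. The first part rests on a representation by weighted
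harmonic means. Let $\Delta:=\{r\in\R^n_{>0}:\sum_kr_k=1\}$, let $\mu$ be the finite measure
$\prod_{k=1}^nr_k^{1/n-1}\,dr_1\cdots dr_{n-1}$ on $\Delta$, and define for $w\in\R^d$
\[
\Lambda_w(r):=\Bigl(\sum_{k=1}^n\frac{r_k}{\alpha_k(w)}\Bigr)^{-1}\,,\qquad
\gamma(w):=\e^{-\abs{w}^2}\prod_{k=1}^n\alpha_k(w)^{1/n}>0\;.
\]

\begin{lemma}\label{le:mean}
  For every $\rho>1$ there exists $C_\rho\ge1$ with the following property.
  If $h$ is holomorphic on $\rho\Omega$, real on $\R^d$, and $\abs{h}\le1$, then there exists
  a real function $f\in L^2(\mu)$ with $\norm{f}\le C_\rho$ and
  \[
  \int_\Delta f\Lambda_w\,d\mu=\gamma(w)h(w)\qquad\text{for every }w\in\R^d\;.
  \]
\end{lemma}

\begin{proof}
  The function $H(w):=h(w)\exp(-\sum_kw_k^2)$ satisfies $\abs{H(w)}\le C\e^{-\abs{\re w}^2}$
  on $\rho\Omega$. Here and below, $C$ depends only on $\rho$ and $n$. Write
  $H(w)=\int_{\R^d}\hat H(\lambda)\e^{i\inner{\lambda}{w}}\,d\lambda$ for $w\in\R^d$.
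  Given $\lambda\in\R^d$, let $\lambda_n:=-\sum_{k<n}\lambda_k$ and
  \[
  \tau_k:=\frac{\rho'\pi}{2}(\sgn\lambda_n-\sgn\lambda_k)\,,\qquad\text{where }\rho':=\frac{1+\rho}{2}\;.
  \]
  Then $\tau_n=0$ and $\abs{\tau_j-\tau_k}\le\rho'\pi$, so that $\R^d+i\tau\subset\rho\Omega$.
  Shifting the Fourier integral for $\hat H(\lambda)$ to this plane, we obtain
  \begin{equation}\label{eq:decay}
    \abs{\hat H(\lambda)}\le C\exp\Bigl(\sum_{k=1}^n\lambda_k\tau_k\Bigr)
    =C\exp\Bigl(-\frac{\rho'\pi}{2}\sum_{k=1}^n\abs{\lambda_k}\Bigr)\;.
  \end{equation}
  The Dirichlet--Feynman formula (see~\cite{Car77}) states that
  \[
  \prod_{k=1}^n\Gamma(a_k)\alpha_k^{a_k}
  =\int_\Delta\Bigl(\sum_{k=1}^n\frac{r_k}{\alpha_k}\Bigr)^{-1}\prod_{k=1}^nr_k^{a_k-1}\,dr_1\cdots dr_{n-1}
  \]
  whenever $\alpha_k>0$, $\re a_k>0$, and $\sum_ka_k=1$. We apply it with $a_k=1/n+i\lambda_k$ and define
  \[
  f(r):=\int_{\R^d}\hat H(\lambda)\prod_{k=1}^n\frac{r_k^{i\lambda_k}}{\Gamma(1/n+i\lambda_k)}\,d\lambda\;.
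  \]
  By Stirling's formula,
  $\abs{\Gamma(1/n+i\lambda_k)}^{-1}\le C(1+\abs{\lambda_k})^{1/2}\e^{\pi\abs{\lambda_k}/2}$.
  Since $\rho'>1$, it follows from~\eqref{eq:decay} that the integral converges absolutely
  and $\abs{f}\le C$. Fubini's theorem now yields
  \[
  \int_\Delta f\Lambda_w\,d\mu
  =\int_{\R^d}\hat H(\lambda)\prod_{k=1}^n\alpha_k(w)^{1/n+i\lambda_k}\,d\lambda=\gamma(w)h(w)\;.
  \]
  As the right hand side is real, we may replace $f$ by its real part.
\end{proof}

\begin{definition}
  We denote by $\cH$ the set of all functions $\varphi\colon\R^d\to[0,+\infty]$ of the form
  $\varphi=-\frac1a\log\abs{h}$, where $a>0$ and $h$ is holomorphic with $\abs{h}\le1$ on
  $\rho\Omega$ for some $\rho>1$.
\end{definition}

\begin{proposition}\label{pr:real}
  Let Assumption~\ref{ass:F} hold and let $\{\varphi_j\}_{j\in\N}\subset\cH$.
  Then the function $\min\{2,\liminf_j\varphi_j\}$ is realisable.
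\end{proposition}

\begin{proof}
  Write $\varphi_j=-\frac1{a_j}\log\abs{h_j}$ with $h_j$ defined on $\rho_j\Omega$.
  Replacing $h_j(w)$ by $h_j(w)\overline{h_j(\bar w)}$ and $a_j$ by $2a_j$, we may assume
  that $h_j$ is real on $\R^d$. Let $c_j:=2^{-j}/C_{\rho_j}$.
  Because the range of $F$ is not closed, the spectrum of $\abs{F}$ contains points
  $\sigma_j=\e^{-m_j}$ with
  \[
  \sigma_{j+1}<\sigma_j/4\qquad\text{and}\qquad m_j\ge j\bigl(1+a_j+\abs{\log c_j}\bigr)\;.
  \]
  Choose unit vectors $e_j$ in the spectral subspaces of $\abs{F}$ for the disjoint intervals
  $[\sigma_j/2,2\sigma_j]$. The integers $M_j:=\lceil m_j/a_j\rceil$ satisfy
  $m_j\le M_ja_j\le(1+1/j)m_j$. Let $f_j$ be the function that Lemma~\ref{le:mean} provides for
  $h_j^{M_j}$. Then
  \[
  Wx:=\sum_jc_j\inner{x}{e_j}f_j
  \]
  defines a bounded operator $W\colon X\to L^2(\mu)$ that vanishes on $N$.

  Next let $Z$ be the Hilbert space of all $p\colon\Delta\to\R^n$ with
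  $\norm{p}^2:=\sum_k\int r_kp_k^2\,d\mu<\infty$, and let $Z_0$ be the closed subspace of those $p$
  that satisfy $\sum_kr_kp_k(r)=0$ almost everywhere. As $Z_0$ and $N$ are both separable and infinite
  dimensional, there exists a linear mapping $V\colon X\to Z_0$ that maps $N$ isometrically onto
  $Z_0$ and vanishes on $N^\perp$.

  Finally, fix $x_0$ with $Fx_0=y$. Since $y\ne0$, we have $\zeta:=x_0-P(\sigma)x_0\neq0$ for some $\sigma>0$.
  The functional $\ell(x):=\inner{x}{\zeta}/\norm{\zeta}^2$ vanishes on $N$ and satisfies $\ell(x_0)=1$.
  With the abbreviation $\tilde x:=x-\ell(x)x_0$, we define
  \[
  \cR_k(x):=\ell(x)^2+\norm{(I-\Pi)\tilde x}^2
  +\int_\Delta r_k\bigl(\ell(x)+W\tilde x+(V\tilde x)_k\bigr)^2\,d\mu\;.
  \]
  These are bounded non-negative quadratic forms. Because $\sum_kr_k(V\tilde x)_k=0$, the sum of the
  $n$ integrals equals $\norm{\ell(x)+W\tilde x}_{L^2(\mu)}^2+\norm{\Pi\tilde x}^2$.
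  Thus $\sum_k\cR_k(x)\ge\ell(x)^2+\norm{\tilde x}^2$, which implies Assumption~\ref{ass:basic}.

  Now let $w\in\R^d$ and $\alpha=\alpha(w)$. If $x$ runs through the solutions of $Fx=y$, then $\ell(x)=1$,
  the element $\tilde x$ runs through $N$, and $g:=(1+(V\tilde x)_k)_k$ runs through all $g\in Z$
  with $\sum_kr_kg_k=1$. Under this constraint, $\sum_k\alpha_kr_kg_k^2$ is minimised
  pointwise by the bounded functions $g_k=\Lambda_w/\alpha_k$. This determines $x^\dagger(\alpha)$.
  Differentiating the terms $\cR_k$ at this point, we obtain for every $x\in X$
  \[
  \begin{aligned}
    \inner{\xi(w)}{x}
    &=\ell(x)\sum_k\alpha_k+\int_\Delta\Lambda_w\sum_kr_k\bigl(\ell(x)+W\tilde x+(V\tilde x)_k\bigr)\,d\mu\\
    &=\ell(x)\sum_k\alpha_k+\int_\Delta\Lambda_w\bigl(\ell(x)+W\tilde x\bigr)\,d\mu\;.
  \end{aligned}
  \]
  Hence $\xi(w)$ differs only by a multiple of $\zeta$ from
  \[
  W^*\Lambda_w=\gamma(w)\sum_jc_jh_j(w)^{M_j}e_j\;.
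  \]
  As $\zeta$ lies in the range of every power of $\abs{F}$, it follows that
  $\xi(w)\in\ran\abs{F}^\theta$, if and only if
  \[
  \sum_jc_j^2\exp\bigl(2m_j\theta-2M_ja_j\varphi_j(w)\bigr)<\infty\;.
  \]
  If $\theta<\liminf_j\varphi_j(w)$, then the terms are eventually bounded by $c_j^2$, and the
  series converges. If $\theta>\liminf_j\varphi_j(w)$, then $\varphi_j(w)\le\theta-\varepsilon$ for some
  $\varepsilon>0$ and infinitely many $j$. For these $j$, the logarithm of the $j$-th term is at least
  $2m_j(\varepsilon-(1+\theta)/j)$, and the series diverges.
  The assertion now follows from Lemma~\ref{le:source}.
\end{proof}

In the second part of the construction we use H\"ormander's theorem~\cite[Theorem~4.4.2]{Hor90}:
if $U\subset\C^d$ is pseudoconvex, $\psi$ is plurisubharmonic on $U$, and $\omega$ is a
$\bar\partial$-closed $(0,1)$-form with $\int_U\abs{\omega}^2\e^{-\psi}<\infty$, then the equation
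$\bar\partial u=\omega$ has a solution $u\in L^2_{\mathrm{loc}}(U)$ with
\[
\int_U\abs{u}^2\e^{-\psi}(1+\abs{w}^2)^{-2}\le\int_U\abs{\omega}^2\e^{-\psi}\;.
\]

\begin{lemma}\label{le:peak}
  Let $v\colon\Omega\to[0,2]$ be plurisuperharmonic, let $K\subset\R^d$ be compact, and let
  $g\colon K\to\R$ be upper semi-continuous with $g<v$ on $K$. Then for every $w^0\in K$ and
  $\varepsilon>0$ there exists $\varphi\in\cH$ with $\varphi>g$ on $K$ and
  $\varphi(w^0)<v(w^0)+\varepsilon$.
\end{lemma}

\begin{proof}
  By compactness and semi-continuity, there exists $0<r<1$ such that $v(w')>g(w)$ whenever
  $w\in K$ and $w'\in\C^d$ with $\abs{w'-w}\le r$. Choose $\rho>1$ so close to $1$ that the contraction
  $D(w):=w^0+\rho^{-3}(w-w^0)$, which maps $\rho^3\Omega$ onto $\Omega$, moves the points of $K$
  by at most $r/2$. Convolving $v\circ D$ with a non-negative radial mollifier of sufficiently small support,
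  we obtain a Lipschitz continuous plurisuperharmonic function $\tilde v\colon\rho^2\Omega\to[0,2]$ with
  \[
  \tilde v>g\ \text{ on }K\qquad\text{and}\qquad\tilde v(w^0)\le v(w^0)\;.
  \]
  The last estimate is the mean value inequality at the fixed point $w^0$ of $D$.

  Let $\eta:=\varepsilon/4$, and let $\chi$ be a smooth function that equals $1$ near $w^0$ and has compact
  support in the set $\{\tilde v<\tilde v(w^0)+\eta\}$. For $a>0$ we apply H\"ormander's theorem on the convex
  set $\rho^2\Omega$ with $\omega=\bar\partial\chi$ and $\psi=-2a\tilde v+2d\log\abs{w-w^0}$.
  The solution $u$ is holomorphic near $w^0$, and it vanishes at $w^0$, because $\abs{w-w^0}^{-2d}$
  is not integrable there. Thus $f:=\chi-u$ is holomorphic on $\rho^2\Omega$, $f(w^0)=1$, and
  \[
  \int_{\rho^2\Omega}\abs{f}^2\e^{2a\tilde v}(1+\abs{w}^2)^{-d-2}\le C\e^{2a(\tilde v(w^0)+\eta)}
  \]
  with $C$ independent of $a$. There is a fixed radius such that the balls of this radius around the
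  points of $\rho\Omega$ lie in $\rho^2\Omega$ and $\tilde v$ varies by at most $\eta$ on each of them.
  The mean value inequality for $\abs{f}^2$ on these balls gives
  \[
  \abs{f(w)}\le C(1+\abs{w})^{d+2}\e^{a(\tilde v(w^0)-\tilde v(w)+2\eta)}\qquad\text{for }w\in\rho\Omega\;.
  \]
  Since $\im w$ is bounded on $\rho\Omega$, the function
  \[
  h(w):=f(w)\exp\Bigl(-\sum_k(w_k-w^0_k)^2-a\bigl(\tilde v(w^0)+3\eta\bigr)\Bigr)
  \]
  therefore satisfies $\abs{h}\le C\e^{-a\eta}\e^{-a\tilde v}$ there. For large $a$ we obtain
  $\abs{h}\le\e^{-a\tilde v}\le1$. Then $\varphi:=-\frac1a\log\abs{h}$ belongs to $\cH$ and satisfies
  $\varphi\ge\tilde v$ and $\varphi(w^0)=\tilde v(w^0)+3\eta$.
\end{proof}

\begin{theorem}\label{th:main}
  Let Assumption~\ref{ass:F} hold.
  \begin{itemize}
  \item[\textup{(i)}] For every $n\ge2$ and every plurisuperharmonic function $v\colon\Omega\to[0,2]$,
    the restriction of $v$ to $\R^d$ is realisable.
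  \item[\textup{(ii)}] For $n=2$, a function $\nu\colon\R\to[0,2]$ is realisable, if and only if
    it has the properties \textup{(A)} and \textup{(B)} of Theorem~\ref{th:nec}.
  \end{itemize}
\end{theorem}

\begin{proof}
  We begin with a criterion. Let $\nu\colon\R^d\to[0,2]$, and assume that there exist upper
  semi-continuous functions $g_m\colon\R^d\to\R$ and lower semi-continuous functions
  $G_m\colon\R^d\to\R$ with
  \begin{equation}\label{eq:crit1}
    \liminf_mg_m=\liminf_mG_m=\nu\qquad\text{pointwise.}
  \end{equation}
  Assume moreover that for every $m$ and every $w^0\in\R^d$ there exists a plurisuperharmonic
  function $u\colon\Omega\to[0,2]$ with
  \begin{equation}\label{eq:crit2}
    u\ge g_m\ \text{ on }\R^d\qquad\text{and}\qquad u(w^0)\le G_m(w^0)\;.
  \end{equation}
  We claim that $\nu$ is then realisable. Let $K_m\subset\R^d$ be the closed ball of radius $m$ around the origin.
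  For every $w^0\in K_m$, Lemma~\ref{le:peak} provides $\varphi\in\cH$ with $\varphi>g_m-1/m$ on $K_m$
  and $\varphi(w^0)<G_m(w^0)+1/m$. As $\varphi$ is continuous, the last inequality persists in a neighbourhood
  of $w^0$. By compactness, there exists a finite set $\cH_m\subset\cH$ such that
  \[
  g_m-\frac1m<\min_{\varphi\in\cH_m}\varphi<G_m+\frac1m\qquad\text{on }K_m\;.
  \]
  Listing the elements of $\cH_1,\cH_2,\dots$ consecutively, we obtain a sequence whose
  lower limit is $\nu$. Thus the claim follows from Proposition~\ref{pr:real}.

  For the proof of (i), choose continuous functions $v_m\ge0$ that increase to the lower semi-continuous
  function $v$ on $\R^d$, and apply the criterion with $g_m=v_m$, $G_m=v$, and $u=v$.

  The necessity in (ii) is Theorem~\ref{th:nec}. Conversely, let $\nu$ satisfy (A) and (B).
  We first recall the classical fact that (B) makes $\nu$ the lower limit of a sequence of continuous
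  functions $b_m\colon\R\to[0,2]$. Indeed, write each set $\{\nu>c\}$ with rational $c\in(0,2)$ as a
  countable union of compact sets $A$, and enumerate the resulting pairs as $(c_i,A_i)$.
  The functions $s_l:=\max_{i\le l}c_i\mathbf{1}_{A_i}$ are upper semi-continuous, take finitely many values,
  and increase to $\nu$. For each $l$ and each value $c$ of $s_l$, the set $O=\{s_l\le c\}$ is therefore open.
  Choose countably many continuous functions $\chi\colon\R\to[0,1]$ vanishing outside $O$ such that, at
  each point of $O$, only finitely many of them are positive and at least one equals $1$.
  Let $\{b_m\}$ enumerate the functions $2-(2-c)\chi$ for all triples $(l,c,\chi)$.
  For fixed $l$ and $w$, the functions belonging to $l$ are at least $s_l(w)$ at $w$, one of them
  attains this value, and all but finitely many equal $2$. Hence $\liminf_mb_m=\nu$.

  Now let $v$ be as in (A), and let $v_m$ be as in the proof of (i). The polar set $E:=\{\nu>v\}$ is the union
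  of the sets $\{\nu>c\}\cap\{v\le c\}$ with rational $c$. Thus it is the union of an increasing sequence of
  compact sets $E_m$. Define
  \[
  g_m:=\max\{v_m,\,b_m\mathbf{1}_{E_m}\}\,,\qquad G_m:=\max\{v,b_m\}+\frac1m\;.
  \]
  These functions have the required semi-continuity. The lower limit of $G_m$ is $\max\{v,\nu\}=\nu$.
  That of $g_m$ is $\max\{v,\nu\}=\nu$ on $E$ and $v=\nu$ outside $E$. This proves~\eqref{eq:crit1}.

  Finally, fix $m$ and $w^0\in\R$. For a polar subset of a domain with a Green function and a point of the
  domain outside this subset, there exists a non-negative superharmonic function on the domain that is infinite
  on the subset and finite at the point~\cite[Section~5.1]{ArmGar01}. After scaling, we thus obtain
  a superharmonic function $p\ge0$ on the strip $\Omega$ with $p=+\infty$ on $E\setminus\{w^0\}$
  and $p(w^0)\le1/m$. The superharmonic function
  \[
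  u:=\min\bigl\{2,\ v+\bigl(b_m(w^0)-v(w^0)\bigr)^++p\bigr\}
  \]
  is at least $v$ everywhere and equals $2$ on $E\setminus\{w^0\}$, and its value at $w^0$ lies between
  $\max\{v(w^0),b_m(w^0)\}$ and $G_m(w^0)$. Hence~\eqref{eq:crit2} holds, and $\nu$ is realisable.
\end{proof}

\section{Transfer of Rates}

We now use the characterisation to compare the rates in different directions.

\begin{theorem}\label{th:transfer}
  Assume that the terms $\cR_k$ are real analytic and that the set $\{w\in\R^d:\nu(w)>0\}$ is not pluripolar.
  Then $\nu(\alpha)>0$ for every $\alpha\in\R^n_{>0}$.
  If the terms are quadratic, then there exists $c>0$ such that
  \begin{equation}\label{eq:sqrt}
    \nu(\alpha)\ge c\,\Bigl(\frac{\min_k\alpha_k}{\max_k\alpha_k}\Bigr)^{1/2}
    \qquad\text{for every }\alpha\in\R^n_{>0}\;.
  \end{equation}
\end{theorem}

\begin{proof}
  By assumption, the function $v$ of Theorem~\ref{th:nec} does not vanish identically.
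  The minimum principle implies that it is positive everywhere, and so is $\nu\ge v$.

  In the quadratic case, $v$ has a positive minimum $c_0$ on the compact set of all
  $w\in\Omega$ with $\abs{w_j-w_k}\le1$ for $1\le j,k\le n$. It remains to consider $w\in\R^d$ with
  $L:=\max_{j,k}\abs{w_j-w_k}>1$. The function $z\mapsto v(zw/L)$ is non-negative and superharmonic on the strip
  $\abs{\im z}<\pi$, and it is at least $c_0$ on the closed unit disc.
  The function $G(z):=\log\abs{\coth(z/4)}$ is positive and harmonic in the strip away from the origin,
  and it tends to zero at the boundary and at infinity. Let $C_0$ be its maximum on the unit circle.
  The minimum principle on the part of the strip outside the disc yields
  \[
  \nu(w)\ge v(w)\ge\frac{c_0}{C_0}\,G(L)\ge\frac{2c_0}{C_0}\,\e^{-L/2}\;.
  \]
  Since $\e^{-L}=\min_k\alpha_k(w)/\max_k\alpha_k(w)$, this proves~\eqref{eq:sqrt}.
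\end{proof}

\begin{remark}
  For $n=2$, the assumption on the set $\{\nu>0\}$ cannot be weakened. By Theorem~\ref{th:main}(ii)
  with $v=0$, every polar $F_\sigma$ set of ratios, for instance the set of rational ones, can be
  the set where $\nu=2$, while no H\"older rate holds for any other ratio.

  Neither can analyticity be replaced by smoothness. Let $X=\R\times\ell^2$,
  $F(\tau,x)=(\e^{-j}x_j)_j\in\ell^2$, $y=0$, and $\zeta=(1/j)_j$. Given a relatively closed set $A\subset(0,1)$,
  choose $g\in C_c^\infty(\R)$ whose zero set in $(0,1)$ is $A$. For small $\varepsilon>0$, the terms
  \[
  \cR_k(\tau,x):=1+(\tau-k+1)^2+\norm{x}^2+\varepsilon g(\tau)\sin\inner{x}{\zeta}\,,\qquad k=1,2\,,
  \]
  satisfy Assumption~\ref{ass:basic}. If $\alpha_1+\alpha_2=1$, then $x^\dagger(\alpha)=(\alpha_2,0)$ and
  $\xi(\alpha)=(0,\varepsilon g(\alpha_2)\zeta/2)$. Thus $\nu(\alpha)=2$ for $\alpha_2\in A$, and $\nu(\alpha)=0$ otherwise.
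\end{remark}

Because Theorem~\ref{th:main} realises the extremal functions of potential theory,
one also obtains transfer estimates with optimal constants. We state one of them.

\begin{proposition}\label{pr:arcsin}
  Consider two quadratic terms, let $s_0>0$ and $0<\theta\le2$, and assume that $\nu(\alpha)\ge\theta$ whenever
  $s=\alpha_1/\alpha_2\ge s_0$. Then
  \[
  \nu(\alpha)\ge\frac{2\theta}{\pi}\arcsin\sqrt{s/s_0}\qquad\text{whenever }0<s<s_0\;.
  \]
  Under Assumption~\ref{ass:F}, there exist such terms for which equality holds for all $0<s<s_0$.
\end{proposition}

\begin{proof}
  We regard $v$ as a function of $s\in\C\setminus(-\infty,0]$. The function
  $\omega(s):=\frac2\pi\re\arcsin\sqrt{s/s_0}$ is harmonic on
  $U:=\C\setminus((-\infty,0]\cup[s_0,\infty))$, takes values in $(0,1)$, and has the boundary values $0$ on the
  first slit and $1$ on the second. By (A), we have $v\ge\theta$ on $[s_0,\infty)$ outside a polar set.
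  Thus the bounded superharmonic function $v-\theta\omega$ has a non-negative lower limit at all
  boundary points of $U$ outside a polar set. By the extended minimum principle~\cite[Theorem~3.6.9]{Ran95},
  it is non-negative on $U$. This proves the estimate.
  Conversely, $\omega$, extended by its supremum $1$ to $[s_0,\infty)$, is continuous and superharmonic
  on $\C\setminus(-\infty,0]$. Hence $\theta\omega$ is realisable.
\end{proof}

For instance, the rate $\delta^{1/2}$ for all $\alpha_1\ge\alpha_2$ forces the rate $\delta^\kappa$
for $\alpha_2=4\alpha_1$ and every $\kappa<1/4$, and in general for no $\kappa>1/4$.

The terms constructed in Theorem~\ref{th:main} are tailored to the prescribed order.
The extremal behaviour in~\eqref{eq:sqrt}, however, already occurs for standard regularisation terms.

\begin{example}\label{ex:strip}
  Let $\mathbb{T}=\R/2\pi\mathbb{Z}$ with normalised measure, $X=H^1(\mathbb{T}\times(0,1))$, and
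  \[
  \cR_k(x):=\norm{x}_{L^2}^2+\norm{\partial_kx}_{L^2}^2\,,\qquad k=1,2\;.
  \]
  We observe $x$ exactly on the lower boundary and with a blur on the upper one, that is,
  $Fx:=(x(\cdot,0),Sx(\cdot,1))\in L^2(\mathbb{T})^2$, where $S$ is the Poisson convolution multiplying the
  $l$-th Fourier coefficient by $\e^{-\abs{l}}$. Let $y=(g,0)$ with $g$ smooth but not real analytic.
  We claim that
  \[
  \nu(\alpha)=\min\bigl\{2,\sqrt{\alpha_1/\alpha_2}\bigr\}\;.
  \]

  Let $\alpha=(s,1)$ and $\omega_l:=(sl^2+s+1)^{1/2}$, and indicate Fourier coefficients with respect to the first
  variable by the index $l$. Then $x^\dagger_l(\tau)=g_l\sinh(\omega_l(1-\tau))/\sinh\omega_l$,
  and integration by parts gives
  \[
  \inner{\xi(\alpha)}{x}=\sum_l\bigl(a_l\overline{x_l(0)}+b_l\overline{x_l(1)}\bigr)\,,\qquad
  a_l=\omega_lg_l\coth\omega_l\,,\quad b_l=-\frac{\omega_lg_l}{\sinh\omega_l}\;.
  \]
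  By the trace theorem we may pass to an equivalent norm for which $X$ is the orthogonal sum of $N$
  and two copies of $H^{1/2}(\mathbb{T})$ representing the traces. Then $\abs{F}$ is diagonal on $N^\perp$ with
  the entries $(1+\abs{l})^{-1/2}$ and $(1+\abs{l})^{-1/2}\e^{-\abs{l}}$. Thus
  $\xi(\alpha)\in\ran\abs{F}^\theta$, if and only if
  \[
  \sum_l(1+\abs{l})^{\theta-1}\bigl(\abs{a_l}^2+\e^{2\theta\abs{l}}\abs{b_l}^2\bigr)<\infty\;.
  \]
  As $g$ is smooth, the numbers $a_l$ decay faster than every power. As $g$ is not analytic, we have
  $\limsup_l\abs{g_l}^{1/\abs{l}}=1$ and hence $\limsup_l\abs{b_l}^{1/\abs{l}}=\e^{-\sqrt s}$.
  Therefore the series converges for $\theta<\sqrt s$ and diverges for $\theta>\sqrt s$,
  and Lemma~\ref{le:source} proves the claim.
  Here (A) holds with $v(s)=\min\{2,\re\sqrt s\}$.
\end{example}

\section{Conclusion}

With contradicting regularisation terms, the ratios of the parameters determine both the solution
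that is selected and the speed at which it is approached. We have seen that the speeds for different
ratios are coupled, although they refer to different solutions. For quadratic terms, the coupling
consists precisely in the plurisuperharmonicity of the order of convergence, apart from a pluripolar set of
directions in which the convergence is faster. In particular, a H\"older source condition that has been verified on an
open set of directions implies one, possibly of lower order, in all other directions.
Under the non-degeneracy condition of Proposition~\ref{pr:ray}, these orders cannot be improved by
letting the direction depend on the noise level or on the data.

For two terms, Theorem~\ref{th:main} describes all possible orders of convergence, including their exceptional
values. For three or more terms, our description is complete only up to pluripolar sets, and we have not determined
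which exceptional sets occur. Moreover, all the results concern linear operators on Hilbert spaces.
Some analytic structure is indispensable, as the transfer of rates already fails for smooth strongly
convex terms. It can therefore have no counterpart in the general topological setting of~\cite{Gra11}.

\end{document}
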